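# The limits of local search for clustering in minor-free metrics: cost functions and swap sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Klein and Mathieu proved that local search with swaps of size $1/\varepsilon^{O(1)}$ is a $(1+\varepsilon)$-approximation for $k$-clustering in minor-free graphs, when each client pays the $p$-th power of its distance. We show how far this can be improved, for every nontrivial minor-closed family that contains all trees of pathwidth at most two.

(1) For fixed $p>0$, the swap size needed to make every local optimum $(1+\varepsilon)$-approximate is $\Theta(\varepsilon^{-p-1})$ if the family has bounded pathwidth, $\Theta(\varepsilon^{-p-1}\log(1/\varepsilon))$ if it has bounded treewidth but unbounded pathwidth, and $\Theta(\varepsilon^{-p-2})$ otherwise. In planar graphs it is $\Theta(\varepsilon^{-3})$ for $k$-median and $\Theta(\varepsilon^{-4})$ for $k$-means.

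(2) We characterize the nondecreasing cost functions for which bounded swaps give an approximation scheme. They are exactly those that satisfy a relaxed triangle inequality.

## 1 Introduction

This paper concerns the multi-swap local search heuristic for $k$-median, $k$-means and related objectives in edge-weighted graphs. In general metrics, its locality gap for $k$-median tends to $3$ as the swap size grows [AGK+04]. Cohen-Addad, Klein and Mathieu [CKM16] showed that the gap tends to $1$ in every nontrivial minor-closed family, that is, every minor-closed family that omits some graph. This gave the first polynomial-time approximation schemes for $k$-median and $k$-means in planar graphs.

Their theorem leaves two questions. First, the swap size is $1/\varepsilon^c$, where $c$ may depend on the family and on the power $p$ of the distance. Their analysis uses swaps of size $O(\varepsilon^{-12})$, before $\varepsilon$ is rescaled to account for $p$. What is the right size? Second, the Voronoi argument that they use for uniform facility location needs only that cost is monotone in distance. Their treatment of the constraint of $k$ centers uses more. Which cost functions does it really allow?

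We answer both questions. For power costs, the swap size is the product of a factor that depends on the cost function and a factor that depends on the family. The second factor takes three values, according to whether the family has bounded pathwidth, bounded treewidth, or neither. For trees it contains a logarithm, which comes from the arithmetic of balancing opened centers against closed ones.

### 1.1 Results

A *cost function* is a nondecreasing map $\varphi:[0,\infty)\to[0,\infty)$. An instance consists of a connected graph with nonnegative edge lengths, a weight $w(c)\ge0$ for each vertex $c$, and an integer $k\ge1$. Vertices of positive weight are *clients*, and weights play the role of multiplicities. A *solution* is a set $S$ of at most $k$ vertices, called *centers* or *open* vertices. Its cost is
$$\operatorname{cost}(S)=\sum_c w(c)\,\varphi(\operatorname{dist}(c,S)),\qquad \operatorname{cost}(\emptyset)=\infty .$$

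**Algorithm 1 (local search with swap size $s$).** Start from an arbitrary solution $\mathcal L$. While some solution $S$ with $|S\triangle\mathcal L|\le s$ is cheaper than $\mathcal L$, replace $\mathcal L$ by $S$.

The possible outputs are the *$s$-local optima*. For a family $\mathcal K$, let $s_{\mathcal K,\varphi}(\varepsilon)$ be the least $s$ such that, in every instance on a graph of $\mathcal K$, every $s$-local optimum costs at most $(1+\varepsilon)\mathrm{OPT}$. It is $\infty$ if there is no such $s$.

Two quantities govern $s_{\mathcal K,\varphi}$. The *modulus* $M_\varphi(\varepsilon)$ is the least $M\ge1$ such that
$$\varphi(R+r)\le\max\{(1+\varepsilon)\varphi(R),\ M\varphi(r)\}\qquad\text{for all }0<r\le R, \tag{1}$$
and is $\infty$ if there is no such $M$. The second quantity is
$$T_{\mathcal K}(\varepsilon)=\begin{cases}\varepsilon^{-1}&\text{if $\mathcal K$ has bounded pathwidth,}\\ \varepsilon^{-1}\log(1/\varepsilon)&\text{if $\mathcal K$ has bounded treewidth but unbounded pathwidth,}\\ \varepsilon^{-2}&\text{if $\mathcal K$ has unbounded treewidth.}\end{cases}$$

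**Theorem 1.1 (Cost functions).** *Let $\mathcal K$ be a nontrivial minor-closed family containing all trees of pathwidth at most $2$, and let $\varphi$ be any cost function. Then $s_{\mathcal K,\varphi}(\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $M_\varphi(\varepsilon)$ is finite for all $\varepsilon>0$.*

For example, add a unit surcharge to $k$-median for trips longer than $1$, so that $\varphi(x)=x+\mathbf 1[x>1]$. Taking $R=1$ and $r\to0$ shows that $M_\varphi(1)=\infty$. Thus local search is not an approximation scheme for this objective, even on trees.

We say that $\varphi$ has *power type* if there are constants $1<\alpha\le D$ with $0<\alpha\varphi(x)\le\varphi(2x)\le D\varphi(x)$ for all $x>0$.

**Theorem 1.2 (Lower bound).** *Let $\mathcal K$ be as in Theorem 1.1 and let $\varphi$ have power type. There is a constant $C$, depending only on $\alpha$ and $D$, such that for all sufficiently small $\varepsilon$,*
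$$s_{\mathcal K,\varphi}(\varepsilon)\ \ge\ C^{-1}\,M_\varphi(C\varepsilon)\,T_{\mathcal K}(\varepsilon).$$

The next theorem matches this up to constant factors and a constant rescaling of $\varepsilon$.

**Theorem 1.3 (Upper bound).** *Let $\mathcal K$ be any nontrivial minor-closed family and let $M_\varphi(1)<\infty$. There is a constant $C$, depending only on $\mathcal K$ and $M_\varphi(1)$, with the following property. Let $0<\varepsilon\le1/C$ and $s\ge C\,M_\varphi(\varepsilon)\,T_{\mathcal K}(\varepsilon)$. Let $\mathcal L$ be a solution of an instance on a graph of $\mathcal K$. If every solution $S$ with $|S\triangle \mathcal L|\le s$ has $\operatorname{cost}(S)\ge(1-\varepsilon/k)\operatorname{cost}(\mathcal L)$, then $\operatorname{cost}(\mathcal L)\le(1+C\varepsilon)\mathrm{OPT}$.*

When there are $n\ge k$ clients, this covers the version of Algorithm 1 in [CKM16], which accepts only improvements by a factor $1-\varepsilon/n$. The proof also applies if centers must come from a given candidate set. The lower bounds need no such restriction.

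For $\varphi(x)=x^p$, the inequality $\varphi(R+r)>(1+\varepsilon)\varphi(R)$ says that $r/R>(1+\varepsilon)^{1/p}-1$. Hence $M_\varphi(\varepsilon)=\Theta(\varepsilon^{-p})$, and we obtain the following.

**Corollary 1.4.** *Fix $p>0$ and a family $\mathcal K$ as in Theorem 1.1. For $\varphi(x)=x^p$ we have $s_{\mathcal K,\varphi}(\varepsilon)=\Theta(\varepsilon^{-p}\,T_{\mathcal K}(\varepsilon))$. In particular:*

| Family | $k$-median | $k$-means |
|---|---|---|
| pathwidth at most $t$, for fixed $t\ge2$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-3})$ |
| trees, or treewidth at most $t$, for fixed $t\ge1$ | $\Theta(\varepsilon^{-2}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-3}\log\frac1\varepsilon)$ |
| planar, fixed genus, or $K_h$-minor-free for fixed $h\ge5$ | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-4})$ |

Cost functions close to that of $k$-median can behave much worse.

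**Corollary 1.5.** *Let $\mathcal K$ be as in Theorem 1.1. For every nonincreasing $f:(0,1)\to[1,\infty)$ there is a continuous cost function with $x\le\varphi(x)\le 3x/2$ such that $f(\varepsilon)\le s_{\mathcal K,\varphi}(\varepsilon)<\infty$ for all sufficiently small $\varepsilon$.*

Our lower bounds are unconditional, but they concern local search from a worst-case start. They are not hardness results: $k$-median on trees is solvable in polynomial time [KH79].

### 1.2 Related work

The examples in [CKM16] show that local search can fail on graphs of polynomial expansion. They adapt the instances of Arya et al. [AGK+04] and do not lie in a fixed nontrivial minor-closed family. The closest lower bound we know is due to Jartoux and Mustafa [JM18]. They show that exchange size $\Theta(\varepsilon^{-2})$ is tight for several geometric packing and covering problems with planar exchange graphs. Our grid example is in the same spirit. The factor $M_\varphi$ and the logarithm come from the constraint on the number of centers, which those problems do not have.

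The swap size for planar $k$-median is sometimes quoted as $O(\varepsilon^{-2})$, or the running time as $n^{O(1/\varepsilon^2)}$ [CPP19, CFS21]. That is the swap size stated in [CKM16] for uniform facility location. By Corollary 1.4, it does not suffice for $k$-median from an arbitrary start.

Friggstad, Rezapour and Salavatipour [FRS16] proved that local search is an approximation scheme in doubling metrics. Nearly tight running times in low-dimensional Euclidean space, under Gap-ETH, appear in [CKSS26]. We consider only graph metrics.

Divisions that balance two colors were used for cardinality constraints by Cohen-Addad and Mathieu [CM15] and by Chaplick et al. [CDRS16]. Both merge regions of an ordinary division, which enlarges the swaps by a polynomial factor. Separators of small total weight were obtained by Djidjev [Dji00] for planar graphs and by Marx, Pilipczuk and Węgrzycki [MPW26] for minor-free graphs. We need only a special case and prove it directly.

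## 2 Techniques

### 2.1 Switches and rigid graphs

Our examples are built from *switches*. A switch is a short edge $\ell g$ with two heavy ends, far from all other vertices. A good solution opens exactly one end. The local optimum opens $\ell$, and a better solution *flips* the switch to $g$.

We place one switch, called a *hub*, at each vertex of a graph $H$. Flipping a hub gains a small amount $\eta$. Flipping a set $U$ of hubs incurs a penalty for each edge in the set $\partial U$ of edges leaving $U$. Some hubs need an extra center when flipped and others release one, and any imbalance is also penalized. This leads to the following definition.

**Definition 2.1.** A *charged graph* is a connected graph $H$ of maximum degree at most $4$, with charges $q(v)\in\{-1,0,1\}$ that sum to $0$. It is *$(\eta,t)$-rigid* if every set $U$ of at most $t$ vertices satisfies
$$|\partial U|+|q(U)|\ge\eta|U|.$$

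Rigidity accounts for the factor $T_{\mathcal K}$. To get the factor $M_\varphi$, we attach to each hub about $M_\varphi(\eta)$ shorter switches, its *satellites*. Together they cost no more than a constant times the hub, yet the hub gains nothing unless most of them flip with it.

### 2.2 Isolation

The upper bound follows the plan of [CKM16]: set isolated centers aside, delete a few centers of the optimum to gain slack, and divide a contracted Voronoi diagram. Each step must now lose only a constant factor.

We define isolation through distances rather than shared clients, much like the well-separated pairs of [FLNS21]. Given disjoint sets $\mathcal L$ and $\mathcal G$ of centers, call $(\ell,g)\in\mathcal L\times\mathcal G$ a *matched pair* if $\ell$ is the center of $\mathcal L$ nearest to $g$ and $g$ is the center of $\mathcal G$ nearest to $\ell$. Ties are broken as in Section 3.

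**Theorem 2.2.** *Let $0<\varepsilon\le1/2$ and $M=M_\varphi(\varepsilon)<\infty$. Let $\mathcal L,\mathcal G$ be disjoint sets of $k\ge2$ centers each, with $Z=\operatorname{cost}(\mathcal L)+\operatorname{cost}(\mathcal G)>0$. There are a set $I$ of matched pairs, with ends $\mathcal L_I$ and $\mathcal G_I$, and a set $Q\subseteq\mathcal G-\mathcal G_I$, with the following properties. Put*
$$N=(|Q|+1)/\varepsilon,\quad \mathcal L^\circ=\mathcal L-\mathcal L_I,\quad \mathcal G^\circ=\mathcal G-\mathcal G_I-Q,\quad \mathcal G^*=\mathcal G^\circ\cup\mathcal L_I .$$

1. *$|\mathcal L^\circ|=|\mathcal G^\circ|+|Q|=O(MN)$.*
2. *All but $O(N)$ centers of $\mathcal L^\circ\cup\mathcal G^\circ$ belong to matched pairs in $\mathcal L^\circ\times\mathcal G^\circ$.*
3. *$\operatorname{cost}(\mathcal G^*)+\sum_{(\ell,g)\in I}\big(\operatorname{cost}(\mathcal L-\ell+g)-\operatorname{cost}(\mathcal L)\big)\le\operatorname{cost}(\mathcal G)+3\varepsilon Z$.*

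*The implied constants depend only on $M_\varphi(1)$.*

### 2.3 Balanced divisions

Theorem 2.2 leaves $O(MN)$ centers but only about $\varepsilon N$ spare ones. So we cannot afford to open every boundary center of an ordinary $r$-division [Fre87]. Instead, a matched pair on the boundary is either opened at both ends or left unflipped, whichever is cheaper. This calls for a division with vertex weights.

**Theorem 2.3.** *Let $\mathcal K$ be a nontrivial minor-closed family and $0<\eta\le1/2$. Let $H\in\mathcal K$ have vertex weights $\omega(v)\in(0,1]$ of total $W\ge1$, and real charges with $|q(v)|\le\omega(v)$ and $q(V(H))\le-\eta W$. Then there are at most $W$ vertex sets, called regions, and a boundary set $B$, such that:*

1. *Every vertex and every edge lies within some region, and a vertex outside $B$ lies in exactly one region.*
2. *$\omega(B)\le\eta W$.*
3. *Every region $A$ has $\omega(A)=O(T_{\mathcal K}(\eta))$, where the constant depends only on $\mathcal K$.*
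4. *Every region $A$ has $q(A-B)+\omega(A\cap B)\le0$.*

## 3 Preliminaries

The modulus is nonincreasing in $\varepsilon$. If $M_\varphi(1)<\infty$, then (1) with $r=R$ shows that $D=\max\{2,M_\varphi(1)\}$ satisfies
$$\varphi(2x)\le D\varphi(x)\quad\text{and}\quad\varphi(x+y)\le D(\varphi(x)+\varphi(y))\qquad(x,y\ge0). \tag{2}$$
In Sections 6 and 7, $D$ has this meaning.

### 3.1 Minor-closed families

We use the following known facts.

- A minor-closed family of unbounded pathwidth contains all trees [RS83]. One of unbounded treewidth contains all planar graphs [RS86].
- For each $h$ there is a $d$ such that all $K_h$-minor-free graphs are $d$-degenerate [Mad67]. Such a graph on $n$ vertices has at most $dn$ edges and at most $2^dn+1$ cliques.
- In a vertex-weighted graph, a *separator* is a set whose removal leaves components of at most half the total weight. A graph of treewidth $t$ has a separator with at most $t+1$ vertices. An $n$-vertex $K_h$-minor-free graph has one with at most $h^{3/2}\sqrt n$ vertices [AST90].

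### 3.2 Voronoi cells

To break ties, add $\delta2^{-i}$ to the length of the $i$-th edge. Take $\delta>0$ small enough that all strict inequalities between path lengths survive. Distinct paths then have distinct lengths. In Theorem 2.2 and Sections 6 and 7, the words *nearest*, *closer* and *shortest* refer to these lengths. The function $\operatorname{dist}$ and all costs use the original lengths. So if $f'$ is closer to $c$ than $f$ is, then $\operatorname{dist}(c,f')\le\operatorname{dist}(c,f)$.

Given a set $\mathcal F$ of centers, the *owner* of a vertex is its nearest center in $\mathcal F$. The vertices owned by $f$ form the *cell* of $f$. Each cell is connected, since it contains the shortest path from each of its vertices to $f$.

**Fact 3.1.** *If a vertex $x$ on the shortest path from $c$ to $f\in\mathcal F$ has owner $f'\ne f$, then $f'$ is closer to $c$ than $f$ is.*

*Proof.* Replace the part of the path after $x$ by the shorter path from $x$ to $f'$. ∎

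## 4 Cost functions that defeat local search: Proof of Theorem 1.1

The "if" direction follows from Theorem 1.3. The other direction uses a single hub and serves as a warm-up.

**Proposition 4.1.** *Suppose $M_\varphi(\varepsilon)=\infty$ for some $0<\varepsilon\le1$. For every $s\ge1$ there is an instance on a tree of pathwidth at most $2$ with an $s$-local optimum of cost more than $(1+\varepsilon/8)\mathrm{OPT}$.*

*Proof.* Choose $0<r\le R$ with $\varphi(R+r)>(1+\varepsilon)\varphi(R)$ and $\varphi(R+r)>8(s+1)\varphi(r)$. Scale $\varphi$ so that $\varphi(R+r)=1$, and let $\delta=1-\varphi(R)>\varepsilon/2$. The tree consists of:

- switches $\ell_ig_i$ for $0\le i\le s$, each of length $r$, with both ends of weight $2s$;
- vertices $x_i$ for $1\le i\le s$, of weight $1$, joined to $\ell_0$ and to $g_i$ by edges of length $R$;
- a vertex $b$ of weight $s/2$, joined to $g_0$ by an edge of length $R$.

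Removing $\ell_0$ leaves disjoint paths, so the pathwidth is at most $2$. Let $k=s+1$, $\mathcal L=\{\ell_0,\dots,\ell_s\}$ and $\mathcal G=\{g_0,\dots,g_s\}$.

In any solution with one center per switch, the switch vertices pay $2s(s+1)(\varphi(0)+\varphi(r))\le s/2$ in total. Hence $\operatorname{cost}(\mathcal L)\le2s$, and
$$\operatorname{cost}(\mathcal L)-\operatorname{cost}(\mathcal G)=\delta s/2>(\varepsilon/8)\operatorname{cost}(\mathcal L).$$

Suppose that a solution $S$ with $|S\triangle\mathcal L|\le s$ is cheaper than $\mathcal L$. Every switch vertex is at distance less than $R+r$ from $S$, since otherwise it alone pays at least $2s$. Applied to $\ell_1,\dots,\ell_s$, this puts a center in each of the switches $1,\dots,s$. Applied to $\ell_0$ and $g_0$, it puts the one remaining center in both $\{\ell_0,g_0,x_1,\dots,x_s\}$ and $\{\ell_0,g_0,b\}$. So $S$ has exactly one center per switch.

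If $\ell_0\in S$, then $\operatorname{cost}(S)=\operatorname{cost}(\mathcal L)$. If $g_0\in S$, then $b$ saves $\delta s/2$. But at least $s/2$ of the switches $1,\dots,s$ are unflipped, and for each of them $x_i$ pays $\delta$ more. In neither case is $S$ cheaper. ∎

## 5 Local optima that need large swaps: Proof of Theorem 1.2

### 5.1 Three rigid graphs

**Lemma 5.1.** *For every sufficiently small $\eta>0$, there are $(\eta,t)$-rigid charged graphs of the following kinds:*

1. *a path with zero charges, with $t=\Omega(\eta^{-1})$;*
2. *a square grid with zero charges, with $t=\Omega(\eta^{-2})$;*
3. *a tree, with $t=\Omega(\eta^{-1}\log(1/\eta))$.*

Part 3 uses the link between small cuts in binary trees and short signed binary expansions, which is familiar from isoperimetric bounds for trees (see [BC09]).

*Proof.* *Path.* Let $N=\lfloor1/\eta\rfloor$. In a path on $2N$ vertices, a nonempty set $U$ with $|U|\le N$ has $|\partial U|\ge1\ge\eta|U|$.

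*Grid.* Take the $N\times N$ grid with the same $N$. Route each ordered pair of vertices along the row of the first and then the column of the second. Each edge carries at most $N^3/2$ routes. If $|U|\le N^2/2$, then at least $|U|N^2/2$ routes cross $\partial U$. Hence $|\partial U|\ge|U|/N$.

*Tree.* Let $N=2^h$ be the largest power of two with $1/(2N)\ge\eta$, and let $t=hN/100$. Let $j\in\{1,\dots,N\}$ be an integer to be chosen. Take $j$ *positive* copies and $N$ *negative* copies of the complete binary tree with $N$ leaves, and join their roots in a path.

Internal vertices have charge $0$. Every leaf of a positive copy has charge $1$. The $i$-th leaf of a negative copy has charge $\lfloor(i-1)j/N\rfloor-\lfloor ij/N\rfloor$. The total charge is $jN-Nj=0$. In a negative copy, a complete subtree with $2^i$ leaves has charge within $1$ of $-2^ij/N$.

Suppose that $U$ violates rigidity. Then $|U|\le t$ and
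$$|\partial U|+|q(U)|<|U|/(2N)\le h/200 .$$
At most $|\partial U|$ copies meet both $U$ and its complement, and together they have at most $2N|\partial U|<|U|$ vertices. So some copy lies entirely in $U$. The number of copies that lie entirely in $U$ is at most $|U|/N\le h/100$.

Within one copy, the indicator function of $U$ is a signed sum of indicator functions of complete subtrees. There is one term for the root if it is in $U$, and one for each edge of $\partial U$ in the copy. Over all copies there are at most $h/100+2|\partial U|\le h/50$ terms.

Let $x$ and $y$ count the leaves of positive and of negative copies that lie in $U$. Both belong to the set $\Sigma$ of sums of at most $h/50$ terms $\pm2^i$ with $0\le i\le h$. Moreover,
$$|x-jy/N|\le|q(U)|+h/50\le h .$$
We have $\max\{x,y\}\ge N$ and $y\ge jy/N\ge x-h$, so $y\ge N/2$. Therefore $|j-xN/y|\le2h$.

The set $\Sigma$ does not depend on $j$. So rigidity fails for at most $(4h+1)|\Sigma|^2$ values of $j$. With $J=\lfloor h/50\rfloor$ and $h$ large,
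$$|\Sigma|\le\binom{2h+2+J}{J}\le\Big(\frac{3eh}{J}\Big)^J\le(150e)^{h/50}\le2^{h/5}.$$
Since $(4h+1)2^{2h/5}<N$ for large $h$, some $j$ gives a rigid tree. ∎

### 5.2 From a rigid graph to an instance

**Lemma 5.2.** *Let $\varphi$ have power type. There is $c>0$, depending only on $\alpha$ and $D$, with the following property. Let $H$ be $(\eta,t)$-rigid with $0<\eta\le1$, and let $0<\mu<M_\varphi(\eta)$. Then some instance has a solution $\mathcal L$ that costs more than $(1+c\eta)\mathrm{OPT}$ and is an $s$-local optimum for every $s\le c\mu t$.*

*The graph of the instance is a tree if $H$ is a tree, a tree of pathwidth at most $2$ if $H$ is a path with zero charges, and planar if $H$ is a grid.*

*Proof.* **Lengths.** Note that $\varphi(0)=0$. Let $j$ be the least integer with $\alpha^j\ge4(D+1)$.

If $\mu\ge D^{j+1}$, put $m=\lfloor\mu\rfloor$ and choose $0<r\le R$ with
$$\varphi(R+r)>(1+\eta)\varphi(R),\qquad\varphi(R+r)>\mu\varphi(r).$$
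Otherwise put $m=0$ and $R=1$, and omit all satellite terms below.

Scale $\varphi$ so that $\varphi(R)=1$, and let $\rho=R/2^j$. Then
$$D^{-j}\le\varphi(\rho)\le\frac1{4(D+1)} .$$
If $m>0$, then $\varphi(r)<D/\mu\le\varphi(\rho)$, so $r<\rho$. In this case we put $\delta=\varphi(R+r)-1>\eta$.

Cut $[R,2R]$ into $2^j$ intervals of length $\rho$. On one of them, say $[R',R'+\rho]$, the function $\varphi$ increases by at least $(\alpha-1)/2^j$. Define $\lambda,\kappa,a,\theta$ by
$$\varphi(R')=\lambda-\kappa,\qquad\varphi(R'+\rho)=\lambda+\kappa,\qquad a=\frac1{40D^2},\qquad\theta=a\kappa .$$
Then $1\le\lambda-\kappa<\lambda+\kappa\le D$ and $\theta\le\min\{\kappa,1/80\}$. Also, $\theta$ is bounded below by a positive function of $\alpha$ and $D$.

**The instance.** Orient the edges of $H$. In a path, orient them all the same way. In a grid, orient them rightward and upward. Let $e(v)$ be the outdegree of $v$ minus its indegree.

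- *Hubs.* For each vertex $v$ of $H$, create a switch $\ell_vg_v$ of length $\rho$. Its lighter end has weight $D+1$, and
$$\big(w(g_v)-w(\ell_v)\big)\varphi(\rho)=\kappa q(v)+\theta e(v)+\theta\eta. \tag{3}$$
- *Links between hubs.* For each arc $u\to v$, create a *link* vertex of weight $a$. Join it to $\ell_u$ and to $g_v$ by edges of length $R'$.
- *Tokens.* If $q(v)\neq0$, create a *token* vertex of weight $1$. Join it by an edge of length $R'$ to $\ell_v$ if $q(v)=1$, and to $g_v$ if $q(v)=-1$.
- *Satellites.* For each $v$ and each $1\le i\le m$, create a switch $\ell_{v,i}g_{v,i}$ of length $r$, with both ends of weight $D+1$. Also create a link of weight $2\theta\eta/(m\delta)$, and join it to $\ell_v$ and to $g_{v,i}$ by edges of length $R$.

This graph arises from $H$ by splitting vertices, subdividing edges and attaching paths. A tree therefore yields a tree. A path yields a path with pendant paths, which has pathwidth at most $2$. In a grid, the outgoing arcs are consecutive around each vertex, so splitting preserves planarity.

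Let $\mathcal L$ consist of the $\ell$-ends of all switches and the tokens of the vertices of charge $-1$. Set $k=|\mathcal L|$. We use the usual Lagrangian relaxation (see [JV01]),
$$E(S)=\operatorname{cost}(S)+\lambda|S|,$$
for sets $S$ of any size.

Suppose that every switch contains a center. Then each switch vertex is served within its switch. Each closed link or token is served from an adjacent switch, at distance at most $2R$. The links adjacent to one switch have total weight at most $4a+2\theta$, so together they pay at most
$$D(4a+2\theta)\le5aD^2=1/8. \tag{4}$$

**Normal sets.** Call a set $S$ *normal* if it has exactly one center in each switch, contains no link, and has all tokens in the *right* state. To define the right state, let $U=\{v:g_v\in S\}$. A token of charge $1$ should be open exactly when its hub is in $U$. A token of charge $-1$ should be open exactly when its hub is not in $U$. Thus $\mathcal L$ is normal, and a normal set has $k+q(U)$ centers.

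When each switch has exactly one center, a token contributes the following amount to $E$. The right states are in bold.

| | $v\notin U$, closed | $v\notin U$, open | $v\in U$, closed | $v\in U$, open |
|---|---|---|---|---|
| $q(v)=1$ | $\boldsymbol{\lambda-\kappa}$ | $\lambda$ | $\lambda+\kappa$ | $\boldsymbol\lambda$ |
| $q(v)=-1$ | $\lambda+\kappa$ | $\boldsymbol\lambda$ | $\boldsymbol{\lambda-\kappa}$ | $\lambda$ |

For a normal set $S$, the difference $E(S)-E(\mathcal L)$ has four parts.

- The tokens contribute $\kappa q(U)$.
- The link of an arc $u\to v$ pays $2\theta$ more if $u\in U$ and $v\notin U$, and the same otherwise. In total this is $\theta|\partial U|+\theta e(U)$.
- By (3), the hubs contribute $-\kappa q(U)-\theta e(U)-\theta\eta|U|$.
- A satellite link pays more only if its hub is flipped and its satellite is not. Its distance then grows from $R$ to $R+r$, at a cost of $2\theta\eta/m$.

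The satellite switches pay the same in either state. Writing $n(S)$ for the number of unflipped satellites of hubs in $U$, we get
$$E(S)-E(\mathcal L)=\theta\Big(|\partial U|-\eta|U|+\frac{2\eta}{m}\,n(S)\Big). \tag{5}$$

**Normalizing a solution.** Let $S$ be any nonempty solution. We make it normal in four stages, changing one vertex at a time. Each change lowers $E$ by at least $\theta$.

1. Open one end of each empty switch. That end was at distance at least $R$ from all centers, so it saves at least $D+1\ge\lambda+1$.
2. Close each open link. By (4), the cost grows by at most $1/8$, whereas $\lambda\ge1$.
3. In each switch with two centers, close an end that is not adjacent to a token. By (3), that end now pays at most $1/4+\kappa+5\theta$. By (4), the links pay at most $1/8$ more. The total is less than $\kappa+1/2\le\lambda-1/2$.
4. Correct each token that is in the wrong state. By the table, this lowers $E$ by $\kappa$.

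Let $S'$ be the result, $U$ its set of flipped hubs, and $d$ the number of changes. Since $|S|\le k$,
$$|q(U)|=\big||S'|-k\big|\le d+(k-|S|).$$
Using $\lambda\ge\theta$ and (5),
$$\begin{aligned}\operatorname{cost}(S)-\operatorname{cost}(\mathcal L)&=E(S)-E(\mathcal L)+\lambda(k-|S|)\\&\ge E(S')-E(\mathcal L)+\theta\,(d+k-|S|)\\&\ge\theta\Big(|\partial U|+|q(U)|-\eta|U|+\frac{2\eta}{m}\,n(S')\Big).\end{aligned} \tag{6}$$

**Local optimality.** Let $|S\triangle\mathcal L|\le s$. Normalization does not touch a switch on which $S$ agrees with $\mathcal L$. So $S'$ has at most $s$ flipped switches.

If $|U|\le t$, then (6) is nonnegative by rigidity. When $m=0$, this settles every $s\le t$, and hence every $s\le\mu t/D^{j+1}$.

Now let $m>0$ and $s\le mt/2$, and suppose that $|U|>t$. Then $n(S')\ge m|U|-s\ge m|U|/2$, so (6) is again nonnegative. This settles every $s\le\mu t/4$.

**The gap.** Let $\mathcal G$ be the normal set in which all switches are flipped. It has $k$ centers, because the total charge is $0$. By (5),
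$$\operatorname{cost}(\mathcal L)-\operatorname{cost}(\mathcal G)=\theta\eta\,|V(H)| .$$
In $\mathcal L$, a hub pays $O(D)$ together with its token and its adjacent links. Its satellites pay $m(D+1)\varphi(r)\le D(D+1)$. So $\operatorname{cost}(\mathcal L)=O(D^2|V(H)|)$, and the lemma follows. ∎

*Proof of Theorem 1.2.* Put $\eta=\varepsilon/c$. From Lemma 5.1, take the grid if $\mathcal K$ has unbounded treewidth, the tree if it has bounded treewidth but unbounded pathwidth, and the path otherwise. In each case $t=\Omega(T_{\mathcal K}(\varepsilon))$. The graph given by Lemma 5.2 lies in $\mathcal K$, by Section 3.1 or by the assumption on $\mathcal K$. Hence $s_{\mathcal K,\varphi}(\varepsilon)\ge c\mu t$ for every $\mu<M_\varphi(\varepsilon/c)$. ∎

## 6 Swaps that suffice: Proof of Theorem 1.3

We may assume that $k\ge2$ and $\operatorname{cost}(\mathcal L)>0$. Let $\mathcal G$ be an optimal solution, and put
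$$M=M_\varphi(\varepsilon),\qquad Z=\operatorname{cost}(\mathcal L)+\operatorname{cost}(\mathcal G).$$

Repeat centers so that both solutions have exactly $k$. Move each of these $2k$ centers to a new leaf, attached by an edge of length $0$. Now $\mathcal L$ and $\mathcal G$ are disjoint. Attaching leaves raises pathwidth and treewidth by at most $1$, and it creates no $K_h$ minor for $h\ge3$. So we can enlarge $\mathcal K$ to contain all such graphs without changing $T_{\mathcal K}$. By hypothesis, every $S\subseteq\mathcal L\cup\mathcal G$ with $|S|\le k$ and $|S\triangle\mathcal L|\le s$ satisfies
$$\operatorname{cost}(S)-\operatorname{cost}(\mathcal L)\ge-\varepsilon Z/k. \tag{7}$$

Apply Theorem 2.2. Property 3 and (7) give
$$\operatorname{cost}(\mathcal G^*)\le\operatorname{cost}(\mathcal G)+4\varepsilon Z. \tag{8}$$
If $Q=\emptyset$, then $|\mathcal G^*\triangle\mathcal L|=O(M/\varepsilon)\le s$, and the theorem follows from (7) and (8). So assume that $|Q|\ge1$.

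**The graph of units.** Let $\mathcal F=\mathcal L\cup\mathcal G^\circ$, which contains $\mathcal G^*$, and form its Voronoi cells. Partition $\mathcal L^\circ\cup\mathcal G^\circ$ into *units*: the matched pairs in $\mathcal L^\circ\times\mathcal G^\circ$, and the remaining single centers.

Consider the shortest path between the ends of such a pair $(\ell,g)$. Apply Fact 3.1 to it in both directions. This shows that only $\ell$ and $g$ own vertices of the path, so their cells are adjacent. Delete the cells of $\mathcal L_I$, and contract the cells of each unit to one vertex. The result is a minor $H\in\mathcal K$ whose vertices are the units.

**Weights and charges.** For a client $c$, let $\ell(c)$ and $g(c)$ be its nearest centers in $\mathcal L$ and in $\mathcal G^*$. Let $l_c$ and $g_c$ be its weighted costs in these two solutions. By (8), $\sum_c(l_c+g_c)\le3Z$. We define a *backup* center $b(c)$ as follows.

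- *Type 1: the owner of $c$ is $\ell(c)$.* Put $b(c)=g(c)$. Here $l_c\le g_c$.
- *Type 2: the owner of $c$ is in $\mathcal G^\circ$, and so equals $g(c)$.* On the shortest path from $c$ to $\ell(c)$, take the last vertex outside the cell of $\ell(c)$, and let $b(c)$ be its owner. By Fact 3.1, $b(c)$ is closer to $c$ than $\ell(c)$ is. Hence $b(c)\in\mathcal G^\circ$.

For a pair $u=(\ell,g)$, let $z(u)$ be the sum of $l_c+g_c$ over the clients with $g\in\{g(c),b(c)\}$. Give $u$ charge $0$ and weight
$$\omega(u)=\min\{1,\ 1/M+Nz(u)/Z\}.$$
A single center has weight $1$. Its charge is $1$ if it is in $\mathcal G^\circ$ and $-1$ if it is in $\mathcal L^\circ$.

The total charge is $-|Q|$. There are $O(N)$ single centers and $O(MN)$ pairs, and $\sum_uz(u)\le6Z$. So the total weight satisfies $W\le C_1N$ for a constant $C_1\ge1$. Also $1\le W\le2k$. Put $\eta=\varepsilon/(2C_1)$. Then
$$\eta W\le(|Q|+1)/2\le|Q|,$$
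so Theorem 2.3 provides regions and a boundary $B$.

**Test solutions.** Call $g\in\mathcal G^\circ$ *frozen* if its unit is in $B$ and has weight less than $1$. Such a unit is a pair. For each region $A$, obtain $S_A$ from $\mathcal L$ by two changes:

- close the $\mathcal L$-centers of the units in $A-B$;
- open the unfrozen $\mathcal G$-centers of the units in $A$.

**Lemma 6.1.** *$|S_A|\le k$ and $|S_A\triangle\mathcal L|\le s$.*

*Proof.* A unit of $A\cap B$ adds a center only if it has weight $1$. So $|S_A|-k\le q(A-B)+\omega(A\cap B)\le0$. Every unit has weight at least $1/M$. So $|S_A\triangle\mathcal L|\le2M\omega(A)=O(M\,T_{\mathcal K}(\varepsilon))$. ∎

**Lemma 6.2.** *If $S_A$ closes $\ell(c)$, then either $b(c)$ is frozen or $\operatorname{dist}(c,S_A)\le\operatorname{dist}(c,b(c))$.*

*Proof.* The unit of a center closed by $S_A$ is not in $B$. By Property 1 of Theorem 2.3, all its neighbors in $H$ lie in $A$. Hence, if the cell of $f\in\mathcal G^\circ$ is adjacent to the cell of a center closed by $S_A$, then $f$ is frozen or belongs to $S_A$. This settles Type 2.

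For Type 1, follow the shortest path from $c$ to $g(c)$. Let $f$ be the first owner along it that is not in $\mathcal L-S_A$. It exists because $g(c)\notin\mathcal L-S_A$. By Fact 3.1, either $f=g(c)$ or $f$ is closer to $c$ than $g(c)$ is. If $f\in\mathcal L$, then $f\in S_A$ and we are done. If $f\in\mathcal G^\circ$, then $f=g(c)=b(c)$ by the choice of $g(c)$, and the first paragraph applies to $f$. ∎

Call a client $c$ *bad* if $g(c)$ or $b(c)$ is frozen, and *good* otherwise. Let $m_A(c)$ be its weighted cost in $S_A$.

**Lemma 6.3.** *The sum $\sum_A(m_A(c)-l_c)$ is at most $g_c-l_c$ if $c$ is good, and at most $g_c-l_c+D^2(l_c+g_c)$ if $c$ is bad.*

*Proof.* At most one region closes $\ell(c)$, and the terms of all other regions are nonpositive.

Let $c$ be good and of Type 1. By Lemma 6.2, the exceptional term is at most $g_c-l_c$. If there is no such term, the bound holds because $g_c-l_c\ge0$.

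Let $c$ be good and of Type 2. By Lemma 6.2, the exceptional term is also nonpositive. Some region contains the unit of $g(c)$, and its term is at most $g_c-l_c$.

Let $c$ be bad, and put $y=\max\{\operatorname{dist}(c,\mathcal L),\operatorname{dist}(c,\mathcal G^*)\}$. For both types, $\operatorname{dist}(c,b(c))\le y$. If $b(c)$ is frozen, then its partner is never closed. This partner is the center of $\mathcal L$ nearest to $b(c)$, so it is within $2y$ of $b(c)$. Together with Lemma 6.2, this gives $\operatorname{dist}(c,S_A)\le3y$ for all $A$. By (2), the sum is at most $D^2(l_c+g_c)-l_c$. ∎

*Proof of Theorem 1.3.* The unit $u$ of a frozen center has $z(u)\le\omega(u)Z/N$. Therefore
$$\sum_{c\text{ bad}}(l_c+g_c)\le\omega(B)Z/N\le\eta C_1Z\le\varepsilon Z .$$
Sum (7) over the at most $2k$ test solutions and apply Lemma 6.3:
$$-2\varepsilon Z\le\operatorname{cost}(\mathcal G^*)-\operatorname{cost}(\mathcal L)+D^2\varepsilon Z .$$
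With (8), this gives
$$\operatorname{cost}(\mathcal L)\le\operatorname{cost}(\mathcal G)+(6+D^2)\,\varepsilon\,\big(\operatorname{cost}(\mathcal L)+\operatorname{cost}(\mathcal G)\big).$$
The theorem follows for a large enough $C$. ∎

## 7 Discarding isolated pairs: Proof of Theorem 2.2

Let $\pi$ map each center of $\mathcal L$ or $\mathcal G$ to its nearest center in the other set, as in [GT08]. For $g\in\mathcal G$, let $\nu(g)$ be the nearest other center of $\mathcal G$. Let $V(g)$ be the set of clients whose nearest center in $\mathcal G$ is $g$. Put
$$r(g)=\operatorname{dist}(g,\pi(g)),\qquad\Delta(g)=\operatorname{dist}(g,\nu(g)),\qquad\operatorname{del}(g)=\sum_{c\in V(g)}w(c)\,\varphi(\operatorname{dist}(c,\nu(g))).$$

Let $Q$ be a largest subset of $\mathcal G$ such that $\nu(Q)\cap Q=\emptyset$ and $\sum_{g\in Q}\operatorname{del}(g)\le\varepsilon Z$. Then $\mathcal G'=\mathcal G-Q$ costs at most $\operatorname{cost}(\mathcal G)+\varepsilon Z$.

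For $K\ge1$, call $g$ *$K$-crowded* if $\varphi(\Delta(g))\le K\varphi(r(g))$.

**Lemma 7.1.** *The number of $K$-crowded centers is $O(KN)$.*

*Proof.* Let $g$ be $K$-crowded and let $c\in V(g)$. Let $z_c$ be the sum of the weighted costs of $c$ in $\mathcal L$ and in $\mathcal G$. Since $r(g)\le\operatorname{dist}(c,g)+\operatorname{dist}(c,\mathcal L)$, inequality (2) gives $w(c)\varphi(r(g))\le Dz_c$. Applying (2) again,
$$w(c)\,\varphi(\operatorname{dist}(c,\nu(g)))\le D(z_c+KDz_c)\le2KD^2z_c .$$
So the values $\operatorname{del}(g)$ of the $K$-crowded centers sum to at most $2KD^2Z$.

As in [CKM16], color $\mathcal G$ with three colors so that $g$ and $\nu(g)$ always differ. This is possible because each center has one outgoing arc. By the maximality of $Q$, the values $\operatorname{del}(g)$ of any $|Q|+1$ centers of one color sum to more than $\varepsilon Z$. Hence each color has at most $(|Q|+1)(2KD^2/\varepsilon+1)$ centers that are $K$-crowded. ∎

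If $g$ is in no matched pair, then $\pi(\pi(g))\ne g$. So $\Delta(g)\le2r(g)$, and $g$ is $D$-crowded. Hence $\mathcal G$ has $O(N)$ unmatched centers, and $\mathcal L$ has the same number.

Call $g\in\mathcal G'$ *isolated* if it is not $D^3M$-crowded and no unmatched center $\ell'\in\mathcal L$ has $\pi(\ell')=g$. An isolated center is matched. Let $I$ be the set of pairs $(\pi(g),g)$ with $g$ isolated.

At most $|Q|+O(MN)+O(N)$ centers of $\mathcal G$ are not isolated, which gives Property 1. The exceptions in Property 2 are unmatched centers and partners of centers of $Q$, and there are $O(N)$ of these. For Property 3 we use the following lemma.

**Lemma 7.2.** *Let $(\ell,g)\in I$. Let $c$ be a client, with nearest centers $\ell'\in\mathcal L$ and $g'\in\mathcal G'$.*

1. *If $g'=g$ and $\ell'\ne\ell$, then $\varphi(\operatorname{dist}(c,\ell))\le(1+\varepsilon)\varphi(\operatorname{dist}(c,g))$.*
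2. *If $\ell'=\ell$ and $g'\ne g$, then $\varphi(\operatorname{dist}(c,g))\le(1+\varepsilon)\varphi(\operatorname{dist}(c,\ell))$.*

*Proof.* Write $r=r(g)$ and $\Delta=\Delta(g)$. Since $\varphi(\Delta)>D^3M\varphi(r)\ge\varphi(8r)$, we have $\Delta>8r$. If $x\ge\Delta/8$, then $r\le x$ and $\varphi(x+r)\ge\varphi(\Delta)/D^3>M\varphi(r)$. So (1) gives
$$\varphi(x+r)\le(1+\varepsilon)\varphi(x),$$
which also holds trivially when $r=0$. It remains to check that $x\ge\Delta/8$ for the relevant distance $x$.

In case 1, let $x=\operatorname{dist}(c,g)$. Isolation implies $\pi(\ell')\ne g$. Also $\operatorname{dist}(c,\ell')\le\operatorname{dist}(c,\ell)\le x+r$. Hence
$$\Delta\le\operatorname{dist}(g,\pi(\ell'))\le2\operatorname{dist}(g,\ell')\le2(2x+r).$$

In case 2, let $x=\operatorname{dist}(c,\ell)$. Then
$$\Delta\le\operatorname{dist}(g,g')\le2\operatorname{dist}(c,g)\le2(x+r).$$

Since $r<\Delta/8$, both cases give $x\ge\Delta/8$. ∎

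Now consider the contribution of a client $c$ to
$$\big(\operatorname{cost}(\mathcal G^*)-\operatorname{cost}(\mathcal G')\big)+\sum_{(\ell,g)\in I}\big(\operatorname{cost}(\mathcal L-\ell+g)-\operatorname{cost}(\mathcal L)\big). \tag{9}$$
Let $\ell'$ and $g'$ be as in Lemma 7.2. The contribution to the first term can be positive only if $g'\in\mathcal G_I$. In the sum, it can be positive only for the pair that contains $\ell'$. We bound each of these by sending $c$ to the partner of the removed center.

If $(\ell',g')\in I$, the two bounds cancel. Otherwise, by Lemma 7.2, they add up to at most $\varepsilon$ times the total cost of $c$ in $\mathcal G'$ and $\mathcal L$. So (9) is at most $\varepsilon(\operatorname{cost}(\mathcal G')+\operatorname{cost}(\mathcal L))\le2\varepsilon Z$. Since $\operatorname{cost}(\mathcal G')\le\operatorname{cost}(\mathcal G)+\varepsilon Z$, Property 3 follows. ∎

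## 8 Postponed proofs

### 8.1 Proof of existence of balanced divisions

In this subsection, vertex weights lie in $(0,1]$ and constants depend only on $\mathcal K$. The first lemma also follows from [MPW26].

**Lemma 8.1.** *A graph of $\mathcal K$ with total weight $W\ge1$ has a separator of weight $O(\sqrt W)$.*

*Proof.* As long as some edge has ends of total weight at most $1$, contract it and add the weights. Call a vertex *small* if its weight is at most $1/2$. The small vertices are now independent.

Next, as long as two small vertices have the same neighborhood, delete one and add its weight to the other. The result is a minor $H'$ with weights at most $1$. Its small vertices have distinct neighborhoods within the set $Y$ of other vertices, and $|Y|\le2W$.

To count the small vertices, go through them in turn in a copy of $H'$. If the current one has two nonadjacent neighbors, delete it and join those two neighbors. This is a minor operation that adds an edge within $Y$, so it happens $O(|Y|)$ times. The neighborhoods of the other small vertices are distinct cliques in the final graph on $Y$. By Section 3.1, there are $O(|Y|+1)$ of them.

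Thus $H'$ has $O(W)$ vertices, and so it has a separator with $O(\sqrt W)$ vertices. The original vertices that were merged into this separator have weight $O(\sqrt W)$. They form a separator of the original graph, because each original edge maps to an edge or a vertex of $H'$. ∎

For $x\ge1$, let $\sigma(x)$ be $C_0$, $C_0\log_2(2x)$ or $C_0\sqrt x$, according to the three cases in the definition of $T_{\mathcal K}$. Here $C_0$ is a large constant.

**Lemma 8.2.** *Let a graph of $\mathcal K$ have total weight at most $x$, where $x\ge1$. Its vertices can be ordered so that each vertex $v$ lies in a set $X_v$ of weight at most $\sigma(x)$ that meets every edge with one end before $v$ and one end after $v$.*

*Proof.* For bounded pathwidth, order the vertices by first appearance in a path decomposition, and let $X_v$ be the first bag that contains $v$.

In the other two cases we use recursion. If the total weight is at most $1$, take any order and let $X_v$ be the whole vertex set. Otherwise remove a separator $X$, order each component recursively, concatenate these orders, and put $X$ last. For $v\in X$, let $X_v=X$. For any other $v$, add $X$ to the set obtained in the component of $v$.

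The total weight halves at each level. Each separator has weight $O(1)$ for bounded treewidth. In general, the separator at level $i$ has weight $O(\sqrt{x/2^i})$ by Lemma 8.1. Summing over the levels gives the bound. ∎

We now halve weight and charge at the same time. This is the two-color necklace bisection argument [GW85], which was applied to graph decompositions in [BL84].

*Proof of Theorem 2.3.* Start with the single region $V(H)$ and with $B=\emptyset$. When a vertex first enters $B$, we reset its charge to its weight. At that moment it lies only in the region being split, so no other region is affected. Property 4 then says that every final region has nonpositive charge.

**Splitting a region.** Let $A$ be a region of weight at most $x$, where $x\ge1$. Order $H[A]$ by Lemma 8.2. Represent its vertices by consecutive segments of $[0,\omega(A)]$, of lengths $\omega(v)$, and spread each charge uniformly over its segment.

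Slide a window of length $\omega(A)/2$ from the left end to the right end. The charges in its first and last positions sum to $q(A)$. By continuity, some position has charge exactly $q(A)/2$. Let $u$ and $v$ be vertices whose segments contain the left and right ends of this window, and let $X=X_u\cup X_v$.

Let $A_1$ consist of $X$ and the vertices between $u$ and $v$. Let $A_2$ consist of $X$ and the remaining vertices of $A$. Replace $A$ by $A_1$ and $A_2$, and add $X$ to $B$.

No edge joins $A_1-X$ to $A_2-X$, so Property 1 is preserved. We have $\omega(X)\le2\sigma(x)$. Since $|q|\le\omega$ at every vertex, each set $A_i-X$ has charge at most $q(A)/2+\omega(X)$. So each new region has weight at most $\omega(A)/2+2\sigma(x)$. After the reset, its charge is at most $q(A)/2+4\sigma(x)$, where $q(A)$ is the charge before the split.

**Iterating.** Let $t\ge2$, and let $n\ge0$ be the least integer with $W/2^n\le t$. Perform $n$ rounds, splitting every region in each round. This produces $2^n\le W$ regions. Put
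$$x_j=2W/2^j,\qquad E_i=\sum_{j<i}2^{j+3}\sigma(x_j)=16W\sum_{j<i}\frac{\sigma(x_j)}{x_j}.$$
The numbers $x_0,\dots,x_{n-1}$ form a geometric sequence and all exceed $2t$. So $E_n=O(W\sigma(t)/t)$. Choose $t$ to be a large constant times $T_{\mathcal K}(\eta)$, so that $E_n\le\eta W$.

We claim that after $i$ rounds, every region has weight at most $(W+E_i)/2^i$ and charge at most $(-\eta W+E_i)/2^i$, and that $\omega(B)\le E_i$. This holds for $i=0$. If it holds for some $i<n$, then all regions have weight at most $x_i$, and the bounds for one split give the claim for $i+1$. The case $i=n$ gives Properties 2, 3 and 4. ∎

### 8.2 Proof of Corollary 1.5

Take a sequence $1=r_1>r_2>\cdots$ tending to $0$. Let $\psi$ be $0$ on $[0,1]$ and $1/2$ on $[2,\infty)$. Put $\psi(1+r_i)=2^{-i}$, and interpolate linearly. Let $\varphi(x)=x+\psi(x)$. This is a continuous cost function with $x\le\varphi(x)\le3x/2$. It has power type with $\alpha=4/3$ and $D=3$.

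Fix $\varepsilon>0$, and suppose that $\varphi(R+r)>(1+\varepsilon)\varphi(R)$ with $0<r\le R$. Then either $r>\varepsilon R/2$ or $\psi(R+r)-\psi(R)>\varepsilon R/2$. The second case forces $1/2<R<1/\varepsilon$, and then the uniform continuity of $\psi$ bounds $r$ away from $0$. In both cases $R/r$ is bounded, and $\varphi(R+r)/\varphi(r)\le3R/r$. So $M_\varphi(\varepsilon)$ is finite for every $\varepsilon$. By Theorem 1.1, so is $s_{\mathcal K,\varphi}(\varepsilon)$.

On the other hand, taking $R=1$ and $r=r_i$ shows that $M_\varphi(2^{-i})\ge1/r_i$. The constant in Theorem 1.2 does not depend on the sequence. So a sequence that decreases fast enough gives $s_{\mathcal K,\varphi}(\varepsilon)\ge f(\varepsilon)$ for all small $\varepsilon$. ∎

## References

[AGK+04] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.* 33, 2004.

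[AST90] N. Alon, P. Seymour and R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3, 1990.

[BC09] B. V. S. Bharadwaj and L. S. Chandran. Bounds on isoperimetric values of trees. *Discrete Math.* 309, 2009.

[BL84] S. N. Bhatt and F. T. Leighton. A framework for solving VLSI graph layout problems. *J. Comput. Syst. Sci.* 28, 1984.

[CDRS16] S. Chaplick, M. De, A. Ravsky and J. Spoerhase. Approximation schemes for geometric coverage problems. arXiv:1607.06665.

[CFS21] V. Cohen-Addad, A. E. Feldmann and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM* 68, 2021.

[CKM16] V. Cohen-Addad, P. N. Klein and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. arXiv:1603.09535; *SIAM J. Comput.* 48, 2019.

[CKSS26] V. Cohen-Addad, Karthik C. S., D. Saulpic and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846.

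[CM15] V. Cohen-Addad and C. Mathieu. Effectiveness of local search for geometric optimization. SoCG 2015.

[CPP19] V. Cohen-Addad, M. Pilipczuk and M. Pilipczuk. Efficient approximation schemes for uniform-cost clustering problems in planar graphs. arXiv:1905.00656.

[Dji00] H. N. Djidjev. Partitioning planar graphs with vertex costs: algorithms and applications. *Algorithmica* 28, 2000.

[FLNS21] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard and O. Svensson. Consistent $k$-clustering for general metrics. SODA 2021.

[Fre87] G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* 16, 1987.

[FRS16] Z. Friggstad, M. Rezapour and M. R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. arXiv:1603.08976.

[GT08] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.

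[GW85] C. H. Goldberg and D. B. West. Bisection of circle colorings. *SIAM J. Algebraic Discrete Methods* 6, 1985.

[JM18] B. Jartoux and N. H. Mustafa. Optimality of geometric local search. SoCG 2018.

[JV01] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48, 2001.

[KH79] O. Kariv and S. L. Hakimi. An algorithmic approach to network location problems. II: The $p$-medians. *SIAM J. Appl. Math.* 37, 1979.

[Mad67] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* 174, 1967.

[MPW26] D. Marx, M. Pilipczuk and K. Węgrzycki. Weighted treewidth on minor-free graphs: combinatorics and approximation. arXiv:2612.17200.

[RS83] N. Robertson and P. D. Seymour. Graph minors. I. Excluding a forest. *J. Combin. Theory Ser. B* 35, 1983.

[RS86] N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.
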